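# Characteristic Polynomials with Mass Terms in Complex Random Matrix Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akemann and Vernizzi evaluated the average of any product of characteristic polynomials of a complex random matrix $J$ and of $J^\dagger$. We extend their theorem to the determinant of an arbitrary pencil $A\otimes 1+B\otimes J+C\otimes J^\dagger$, and hence of any noncommutative polynomial in $J$ and $J^\dagger$. The eigenvalue weight is any weight with finite moments, and the triangular part of the Schur form is Gaussian, as in the complex matrix model. The result is exact at finite matrix size $N$. It is an $N\times N$ determinant built from planar orthogonal polynomials and commuting differential operators. A similar formula holds for ratios when the denominator has a constant positive definite hermitian part. We then prove universality at strong non-hermiticity for $K$ characteristic polynomials and $K$ conjugates coupled by arbitrary mass matrices. It holds at bulk and edge points where the weight is locally regular and the eigenvalue density has its usual limit. The limit depends on one non-normality parameter. At the value which this parameter takes in the complex matrix model, it is an explicit $K\times K$ matrix integral.

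## 1. Introduction

Averages of characteristic polynomials serve as partition functions and as generating functions throughout random matrix theory. For complex matrices with a general weight, the basic result is the theorem of Akemann and Vernizzi [1]. It expresses

$$\Big\langle \prod_{a=1}^K\det[v_a-J]\ \prod_{b=1}^L\det[u_b-J^\dagger]\Big\rangle_N \tag{1.1}$$

through orthogonal polynomials in the complex plane and their kernel.

This theorem has been extended in several directions. Ratios were computed by Akemann and Pottier [2] and, in full generality, by Bergère [3]. Derivatives are treated in [4], Schur function expansions in [5], the asymptotics of non-integer powers in [6], and matrices with independent entries in [7]. The kernel is now known to be universal at strong non-hermiticity, in the bulk [8] and at the edge [9]. These results concern functions of the eigenvalues alone.

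Many questions require determinants in which $J$ and $J^\dagger$ are coupled. The simplest is $\det[m^2+(v-J)(v-J)^\dagger]$. It describes the singular values of $v-J$, and its powers generate the eigenvector overlaps of Chalker and Mehlig [10] in the replica method [11]. In models of QCD with chemical potential, $m$ is a quark mass. For Gaussian weights such averages are given by duality formulas [12, 13, 14], whose limits are the matrix integrals of effective Lagrangians [15, 16]. Regularized determinants with a Haar unitary factor were studied in [17]. These methods rest on Gaussianity or on invariance under multiplication by unitary matrices, and a general weight of [1] has neither property.

The closest work for general weights is that of Eynard and Prats Ferrer [18]. They averaged products of mixed traces, containing $r$ resolvents of each matrix, by means of commuting transfer matrices of size $r!$ and an $N\times N$ determinant of such matrices. For $r=1$ and polynomial potentials, see also [19]. The idea of integrating out the triangular part one index at a time comes from [10, 18]. A coupled determinant can in principle be expanded in mixed traces, but the required $r$ then grows with $N$.

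Here we treat coupled determinants directly, with a single transfer operator that does not depend on $N$ or on the weight. This operator is simple enough to be estimated at all orders in the masses at once. As a result, the limits known from Gaussian models can be proved for general weights.

Section 2 contains the exact formulas for products and ratios. In Section 3 we apply them to mass terms and obtain a series whose first term is (1.1). Section 4 gives explicit cases. In Section 5 we prove universality in the bulk and at the edge, for products with $K=L$ and under local assumptions on the weight and the density.

## 2. Determinants of linear pencils

Let $w\ge0$ be a weight on $\mathbb C$ with positive integral and finite moments of all orders. A bounded domain is included by letting $w$ vanish outside it. For $t\geq0$ we consider the $N\times N$ matrix

$$J=S(Z+R)S^\dagger,\qquad Z=\mathrm{diag}(z_1,\dots,z_N), \tag{2.1}$$

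with three independent ingredients. The matrix $S$ is Haar unitary. The eigenvalues have density proportional to $|\Delta_N(z)|^2\prod_iw(z_i)$, where $\Delta_N(z)=\prod_{i>j}(z_i-z_j)$. The matrix $R$ is strictly upper triangular, with independent circular complex Gaussian entries of variance $t$. We write $\mathbb E_R$ for the average over $R$ and $\langle\cdot\rangle_N$ for the full average.

If $w(z)=e^{-|z|^2/t}\omega(z)$, the Schur decomposition shows that (2.1) has law proportional to

$$\exp[-t^{-1}\operatorname{tr}JJ^\dagger]\ \prod_i\omega(z_i)\ dJ\,dJ^\dagger. \tag{2.2}$$

The exponential weights of [1] are those for which $\log\omega$ is harmonic on the domain. The value $t=0$ gives normal matrices.

Let $P_j$ be the orthonormal polynomials of $w$, and let $h_j$ be the squared norms of the monic ones. With $f^*(u)=\overline{f(\bar u)}$, the bare kernel is $\kappa_N(v,u)=\sum_{j<N}P_j(v)P_j^*(u)$.

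Let $A,B,C$ be complex $k\times k$ matrices. We regard the entries of $A$ as variables and let $\partial$ be the matrix with entries $\partial_{ba}=\partial/\partial A_{ab}$. On polynomials in $A$ define

$$\mathcal T(z)=\ :\!\det\big[A+zB+\bar zC-t\,C\partial B\big]\!:\ . \tag{2.3}$$

The colons mean that the determinant is expanded with commuting symbols and all derivatives are then placed on the right.

**Theorem 1.** *The operators $\mathcal T(z)$, $z\in\mathbb C$, commute. With $\mathbf 1$ denoting the constant polynomial,*

$$\mathbb E_R\det\big[A\otimes1+B\otimes J+C\otimes J^\dagger\big]=\mathcal T(z_1)\cdots\mathcal T(z_N)\,\mathbf 1. \tag{2.4}$$

*For every function $f$ such that $|f|w$ has finite moments,*

$$\Big\langle\det\big[A\otimes1+B\otimes J+C\otimes J^\dagger\big]\prod_{i=1}^Nf(z_i)\Big\rangle_N=\det_{0\le i,j<N}\Big[\int d^2z\,w f\,P_i\overline{P_j}\ \mathcal T(z)\Big]\,\mathbf 1 . \tag{2.5}$$

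We comment on the scope before giving the proof. Products of determinants correspond to direct sums of pencils. Repeated use of

$$\det[X+X'X'']=\det\begin{bmatrix}X&-X'\\X''&1\end{bmatrix}$$

turns the determinant of any noncommutative polynomial in $J,J^\dagger$ into that of a pencil, with $A,B,C$ independent of $N$. The products (1.1) are given by diagonal pencils. Rational $f$ inserts the ratios of [2, 3], whenever they are integrable. The determinant in (2.5) has size $N$, and we do not claim a reduction to bounded size for general pencils.

**Proof.** Let $\psi_i$ be a column and $\bar\psi_i$ a row of $k$ Grassmann variables, with the integral normalized by $\int e^{\bar\psi H\psi}=\det H$. For an $n\times n$ matrix $J$ and a polynomial $F$ put

$$(\mathcal S_JF)(A)=\int\prod_{i=1}^n d\bar\psi_i\,d\psi_i\ \exp\Big[\sum_{i,j}\bar\psi_i\big(\delta_{ij}A+J_{ij}B+\bar J_{ji}C\big)\psi_j\Big]\,F\Big(A+t\sum_iB\psi_i\bar\psi_iC\Big). \tag{2.6}$$

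Then $\mathcal S_J\mathbf 1$ is the determinant of the pencil. A unitary rotation in the index $i$ preserves both the measure and $\sum_i\psi_i\bar\psi_i$. Hence $\mathcal S_J$ depends only on the unitary conjugacy class of $J$.

For $n=1$, Taylor's formula gives

$$F(A+tB\psi\bar\psi C)=\exp\Big[t\sum_{a,b}(B\psi)_a(\bar\psi C)_b\,\partial_{ba}\Big]F(A)=\exp\big[-t\,\bar\psi\, C\partial B\,\psi\big]F(A).$$

Therefore $\mathcal S_{(z)}=\mathcal T(z)$.

Now take $J=Z+R$. For $i<j$ the Gaussian average is

$$\mathbb E\exp\big[R_{ij}\,\bar\psi_iB\psi_j+\bar R_{ij}\,\bar\psi_jC\psi_i\big]=\exp\big[t\,\bar\psi_iB\psi_j\bar\psi_jC\psi_i\big].$$

After averaging over $R$, the exponent in (2.6) thus becomes

$$\sum_i\bar\psi_i\Big(A+t\sum_{j>i}B\psi_j\bar\psi_jC+z_iB+\bar z_iC\Big)\psi_i .$$

The same integral results from composing $n$ operators (2.6) of size one, because the $j$-th operator shifts $A$ in all those applied before it. Hence

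$$\mathbb E_R\,\mathcal S_{Z+R}=\mathcal T(z_n)\cdots\mathcal T(z_1). \tag{2.7}$$

The matrices $\left(\begin{smallmatrix}z&r\\0&z'\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}z'&r\\0&z\end{smallmatrix}\right)$ are unitarily conjugate. Indeed, a Schur form exists for either order of the eigenvalues, the Frobenius norm fixes $|r|$, and a diagonal unitary adjusts the phase. So (2.7) with $n=2$ proves commutativity, and (2.7) with $n=N$ proves (2.4).

Finally, the normalized eigenvalue density is $\frac1{N!}|\det P_{j-1}(z_i)|^2\prod_iw(z_i)$. Multiply it by (2.4) and by $\prod_if(z_i)$, expand both determinants and integrate. Since the operators commute, the double sum over permutations is $N!$ times a single one. This is Andréief's identity, and it gives (2.5). ∎

The same argument allows a pencil in the denominator. Let $A',B'$ be $l\times l$ matrices with $A'+A'^\dagger>0$. Introduce rectangular matrices $\alpha,\beta$ of Grassmann variables, a vector $\phi\in\mathbb C^l$, and

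$$\mathbf A=\begin{pmatrix}A&\alpha\\ \beta&-A'\end{pmatrix},\quad \mathbf B=\begin{pmatrix}B&0\\0&-B'\end{pmatrix},\quad \mathbf C=\begin{pmatrix}C&0\\0&B'^\dagger\end{pmatrix},\quad \Phi=\begin{pmatrix}\psi\\ \phi\end{pmatrix},\quad\bar\Phi=(\bar\psi,\phi^\dagger).$$

Let $\mathcal E$ be the space of polynomials in $A,\alpha,\beta$ whose coefficients are continuous functions of $A'$, bounded on each set $A'+A'^\dagger\ge\epsilon>0$. For $F\in\mathcal E$ define

$$(\mathcal T^{\rm s}(z)F)(\mathbf A)=\int d\bar\psi\, d\psi\,\frac{d^{2l}\phi}{\pi^l}\ e^{\bar\Phi(\mathbf A+z\mathbf B+\bar z\mathbf C)\Phi}\,F(\mathbf A+t\,\mathbf B\Phi\bar\Phi\mathbf C). \tag{2.8}$$

**Theorem 2.** *The operators $\mathcal T^{\rm s}(z)$ preserve $\mathcal E$ and commute. For $A'+A'^\dagger>0$ and $f$ as in Theorem 1,*

$$\Big\langle\frac{\det[A\otimes1+B\otimes J+C\otimes J^\dagger]}{\det[A'\otimes1+B'\otimes J-B'^\dagger\otimes J^\dagger]}\prod_if(z_i)\Big\rangle_N=\det_{0\le i,j<N}\Big[\int d^2z\,wf\,P_i\overline{P_j}\ \mathcal T^{\rm s}(z)\Big]\mathbf 1\,\Big|_{\alpha=\beta=0}. \tag{2.9}$$

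The admissible denominators include all products of factors $\det[m^2+(v-J)(v-J)^\dagger]$ with $m>0$. Each factor corresponds to $A'=\left(\begin{smallmatrix}m&-v\\ \bar v&m\end{smallmatrix}\right)$ and $B'=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$.

**Proof.** The shift in (2.8) replaces $A'$ by $A'+tB'\phi\phi^\dagger B'^\dagger$, so it preserves the set $A'+A'^\dagger\ge\epsilon$. On this set the purely bosonic exponential has modulus at most $e^{-\epsilon|\phi|^2/2}$, because $zB'-\bar zB'^\dagger$ is antihermitian. The remaining terms in the exponent and in the shift are nilpotent, and contribute polynomials in $\phi$, $z$ and their conjugates. Hence $\mathcal T^{\rm s}(z)F\in\mathcal E$, with bounds that grow polynomially in $|z|$.

Define $\mathcal S_J$ by (2.6), with $\Phi_i,\mathbf A,\mathbf B,\mathbf C$ in place of $\psi_i,A,B,C$. At $\alpha=\beta=0$ the function $\mathcal S_J\mathbf 1$ is the ratio in (2.9). The integrand is again bounded by a Gaussian in the $\phi_i$ times a polynomial in $|\phi_i|$ and $\|J\|$, so all integrations may be interchanged. The proof of (2.7) only used that $\bar\psi_iB\psi_j$ and $\bar\psi_jC\psi_i$ are even, which remains true. Unitary invariance also remains true. Commutativity and (2.9) now follow exactly as in Theorem 1. ∎

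## 3. Application to mass terms

Let $V$ be $K\times K$, $U$ be $L\times L$, $M$ be $K\times L$ and $M'$ be $L\times K$, all complex. The massive partition function is

$$\mathcal Z_N(V,U,M,M')=\Big\langle\det\begin{bmatrix}V\otimes1-1\otimes J&M\otimes1\\-M'\otimes1&U\otimes1-1\otimes J^\dagger\end{bmatrix}\Big\rangle_N . \tag{3.1}$$

At $M=0$ this is (1.1), where $v_a$ and $u_b$ are the eigenvalues of $V$ and $U$. For $K=L$ the theorem of [1] reads

$$\mathcal Z_N(V,U,0,0)=h_N\cdots h_{N+K-1}\ \frac{\det_{a,b}[\kappa_{N+K}(v_a,u_b)]}{\Delta_K(v)\Delta_K(u)} . \tag{3.2}$$

Let $(\partial_M)_{ba}=\partial/\partial M_{ab}$ and

$$T(z)=\ :\!\det\begin{bmatrix}V-z&M\\-t\,\partial_M&U-\bar z\end{bmatrix}\!:\ . \tag{3.3}$$

Each term of (3.3) contains as many factors $M$ as derivatives. So $T(z)$ preserves the space $\mathcal F_n$ of homogeneous polynomials of degree $n$ in $M$, whose dimension is finite and independent of $N$.

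**Corollary 3.** *Let $t>0$. The operators $T(z)$ commute, and*

$$\mathcal Z_N=e^{-\operatorname{tr}MM'/t}\sum_{n=0}^\infty\frac{\mathbf T_{N,n}\,(\operatorname{tr}MM')^n}{t^n\,n!}, \tag{3.4}$$

*where $\mathbf T_{N,n}$ is the restriction to $\mathcal F_n$ of*

$$\Big\langle\prod_{i=1}^NT(z_i)\Big\rangle_N=\det_{0\le i,j<N}\Big[\int d^2z\,w\,P_i\overline{P_j}\ T(z)\Big].$$

**Proof.** In Theorem 1 take $A=\left(\begin{smallmatrix}V&M\\-M'&U\end{smallmatrix}\right)$, $B=-\mathrm{diag}(1_K,0)$ and $C=-\mathrm{diag}(0,1_L)$. Then $\mathcal T(z)$ is (3.3) with $t\partial_M$ replaced by $M'+t\partial_M$. Setting $M'=0$ shows that the $T(z)$ commute. In general,

$$\mathcal T(z)=e^{-\operatorname{tr}MM'/t}\,T(z)\,e^{\operatorname{tr}MM'/t}.$$

Insert this into (2.5) and expand the exponential on the right. A differential operator of finite order may be applied to this series term by term. ∎

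The term $n=0$ of the sum in (3.4) is exactly the average computed in [1].

For diagonal $V$ and $U$, the operator (3.3) is known in another context. By the Capelli identity of Mukhin, Tarasov and Varchenko [20], it generates the transfer matrices of the Gaudin model, whose commutativity is due to Talalaev [21]. In our proof this commutativity comes from reordering a $2\times2$ Schur form.

## 4. Explicit formulas at finite $N$

### 4.1 Coinciding arguments

For $K=L=1$ the space $\mathcal F_n$ is spanned by $m^n$, and $T(z)$ acts on it as the number $(v-z)(u-\bar z)+tn$. With $x=mm'$, formula (3.4) becomes a Poisson average:

$$\big\langle\det[x+(v-J)(u-J^\dagger)]\big\rangle_N=e^{-x/t}\sum_{n\ge0}\frac{(x/t)^n}{n!}\Big\langle\prod_{i=1}^N\big[(v-z_i)(u-\bar z_i)+tn\big]\Big\rangle_N . \tag{4.1}$$

As a check, take the Ginibre ensemble, $w=e^{-|z|^2}/\pi$ and $t=1$, at $v=u=0$. The last average is $(N+n)!/n!$, and Kummer's transformation gives the familiar Laguerre polynomial $N!\,L_N(-x)$.

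More generally, let $V=v1_K$ and $U=u1_L$, with arbitrary masses. The Cauchy–Binet formula gives

$$T(z)=\sum_{r=0}^{\min(K,L)} t^r(v-z)^{K-r}(u-\bar z)^{L-r}\,\mathcal C_r,\qquad \mathcal C_r=\sum_{|I|=|I'|=r}\det M_{II'}\,\det(\partial_M)_{I'I}.$$

The $\mathcal C_r$ are the classical Capelli operators. On the irreducible $GL_K\times GL_L$ component of $\mathbb C[M]$ labelled by a partition $\lambda$, they act by the scalars [22]

$$e_r^*(\lambda)=\sum_{i_1<\dots<i_r}(\lambda_{i_1}+r-1)(\lambda_{i_2}+r-2)\cdots\lambda_{i_r}.$$

The $\lambda$-component of $e^{\operatorname{tr}MM'/t}$ is $s_\lambda(MM'/t)/H_\lambda$, where $s_\lambda$ is the Schur function and $H_\lambda$ is the product of the hook lengths. Hence

$$\mathcal Z_N=e^{-\operatorname{tr}MM'/t}\sum_\lambda\frac{s_\lambda(MM'/t)}{H_\lambda}\det_{0\le i,j<N}\Big[\int d^2z\,wP_i\overline{P_j}\sum_rt^re_r^*(\lambda)(v-z)^{K-r}(u-\bar z)^{L-r}\Big]. \tag{4.2}$$

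If $w$ is radial, $K=L$ and $v=u=0$, the matrix in (4.2) is diagonal. Its determinant is then $\prod_{j<N}\sum_rt^re_r^*(\lambda)\,h_{j+K-r}/h_j$.

### 4.2 The Gaussian duality

To identify the limits in Section 5 we need a known duality for the Ginibre ensemble (see [12, 13, 14]):

$$\mathcal Z_N^{\rm Gin}=\int\frac{dY}{\pi^{KL}}\ e^{-\operatorname{tr}YY^\dagger}\,\det\begin{bmatrix}V&M+Y\\-M'-Y^\dagger&U\end{bmatrix}^N. \tag{4.3}$$

Here $dY$ is Lebesgue measure on complex $K\times L$ matrices.

We recall the derivation to fix the signs. Write (3.1) with Grassmann vectors $\psi_i$ and $\chi_i$ of lengths $K$ and $L$. Put $\xi_{ab}=\sum_i\bar\psi_{ia}\chi_{ib}$ and $\eta_{ba}=-\sum_i\bar\chi_{ib}\psi_{ia}$. The mass terms are $\sum (M_{ab}\xi_{ab}+M'_{ba}\eta_{ba})$. The average over $J$ produces $\exp\sum\xi_{ab}\eta_{ba}$, which is also the Gaussian average of $\exp\sum(Y_{ab}\xi_{ab}+\bar Y_{ab}\eta_{ba})$. The Grassmann integral then factorizes over $i$.

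## 5. Universality in the microscopic large-$N$ limit

### 5.1 The result

From now on $K=L\geq1$ and $t>0$ are fixed, and the weight $w_N$ depends on $N$. The class (2.1) is stable under translation and rescaling of $J$. We therefore place the point of observation at the origin and use the local eigenvalue spacing as the unit of length. Put

$$\rho_N(z)=w_N(z)\,\kappa_{N+K}(z,\bar z).$$

We make three assumptions.

- **(A1)** There are $c_0,c_1>0$ such that $w_N=e^{-\varphi_N}$ on $|z|<c_0\sqrt N$, with $\varphi_N\in C^2$ and $\partial_z\partial_{\bar z}\varphi_N\le c_1$.
- **(A2)** There are entire functions $g_N$ without zeros such that $w_N/|g_N|^2\to e^{-|z|^2}/\pi$ locally uniformly.
- **(A3)** The density $\rho_N$ converges pointwise, either to $1/\pi$ (bulk) or to $\operatorname{erfc}(\sqrt2\operatorname{Re}z)/2\pi$ (edge).

Define

$$\Lambda_N=\int\frac{\rho_N(z)\,d^2z}{1+|z|^2},\qquad \Sigma_N=e^{t\Lambda_N/2},\qquad \nu_N(V,U)=\frac{\det g_N(V)\,\det g_N^*(U)}{h_N\cdots h_{N+K-1}} . \tag{5.1}$$

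**Theorem 4.** *Under (A1)–(A3), the limit*

$$\mathcal Z_\infty(V,U,M,M')=\lim_{N\to\infty}\nu_N(V,U)\ \mathcal Z_N\big(V,U,M/\Sigma_N,M'/\Sigma_N\big) \tag{5.2}$$

*exists locally uniformly in the four complex matrices. It depends only on $K$, on $t$, and on the alternative in (A3). For $t=1$,*

$$\mathcal Z^{\rm bulk}_\infty=\frac1{\prod_{j<K}j!}\int_{\mathrm U(K)}dW\ \exp\operatorname{tr}\big[VWUW^\dagger+MW^\dagger+WM'\big], \tag{5.3}$$

$$\mathcal Z^{\rm edge}_\infty=\frac{e^{-\frac12\operatorname{tr}(V^2+U^2)}}{(2\pi)^{K/2}\pi^{K^2}}\int_{\mathbb C^{K\times K}}dY\ \exp\operatorname{tr}\Big[-\tfrac12(YY^\dagger)^2-VYY^\dagger-UY^\dagger Y+MY^\dagger+YM'\Big], \tag{5.4}$$

*where $dW$ is the Haar probability measure.*

The assumptions hold for the usual potentials. Let $Q$ be real and smooth on $\mathbb C$, with $Q(z)/\log|z|\to\infty$. Suppose that $Q$ is real analytic near its droplet $\mathcal D$, the coincidence set of the associated obstacle problem. Take the weight $e^{-N'Q}$ and the variance $\tau/N'$, where $N'=N+K$. At a point $z_0$ with $q=\partial_z\partial_{\bar z}Q(z_0)>0$, pass to the matrix $e^{-i\theta}\sqrt{N'q}\,(J-z_0)$. Then $t=\tau q$, and (A1) and (A2) follow from Taylor's formula.

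The bulk form of (A3) holds when $z_0$ is interior to $\mathcal D$, by [8, Lemma 1.2], which goes back to Berman. The edge form is the boundary universality theorem of [9]. It holds at $z_0\in\partial\mathcal D$, with $e^{i\theta}$ the outer normal, if $Q$ is strictly subharmonic near $\mathcal D$ and $\partial\mathcal D$ is a smooth simple closed curve.

For the exponential weights of [1], $Q-|z|^2/\tau$ is harmonic near $z_0$, so that $t=1$. Other values of $t$ give different limits, as (5.13) below shows. The scale $\Sigma_N$ is not universal, since it involves the whole eigenvalue density.

The proof has three parts. We bound the terms of (3.4) uniformly in $N$, show that each term has a universal limit, and evaluate the sum in the Ginibre ensemble.

### 5.2 Bounds

Fix $b>0$ and let $\|V\|,\|U\|\le b$. Throughout, $N$ is large. The letter $c$ denotes constants that may change from line to line but do not depend on $N$, $n$, $V$ or $U$. Put

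$$r_N=\tfrac12c_0\sqrt N,\qquad p_V(z)=\det(V-z),\qquad \|f\|_V^2=\int|p_Vf|^2w_N\,d^2z .$$

The first lemma is a version of the standard weighted mean value inequality.

**Lemma 5.** *Let $|a|\le r_N$, and let the polynomial $f$ vanish at $a$ to order at least $j\ge0$. Then*

$$\sup_{|z-a|\le1}(1+|z|)^{2K}|f(z)|^2w_N(z)\le c\,4^{-j}\|f\|_V^2 .$$

**Proof.** By (A1), the function $F=|f|^2|z-a|^{-2j}w_Ne^{c_1|z-a|^2}$ has a subharmonic logarithm on $|z|<c_0\sqrt N$. So it is subharmonic there.

Let $s=3$ if $|a|\ge b+5$, and $s=2b+7$ otherwise. On the annulus $\Omega=\{s-1\le|z-a|\le s+1\}$ we have $|z-a|\ge2$ and $|z|\ge b+1$, and hence $(1+|a|)^K\le c|p_V(z)|$. The maximum principle and the mean value inequality on unit discs give

$$\sup_{|z-a|\le1}F\le\sup_{|z-a|=s}F\le\frac1\pi\int_\Omega F\le c\,4^{-j}(1+|a|)^{-2K}\|f\|_V^2 .$$

It remains to note that $|f|^2w_N\le F$ on $|z-a|\le1$. ∎

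The same argument with $j=0$ and $p_V$ replaced by $1$ gives $\rho_N\le c$ on $|z|\le r_N$. Since $\int\rho_N=N+K$, it follows that $\int_{|z|\le r}\rho_N\le cr^2$ for all $r\geq 1$. Summing over dyadic annuli, we obtain

$$\int_{|z|>r}\frac{\rho_N}{|z|^3}\,d^2z\le \frac cr,\qquad\int_{|z|>r}\frac{\rho_N}{|z|^4}\,d^2z\le \frac c{r^2}\qquad(r\ge1). \tag{5.5}$$

By (A2) and the Cauchy–Schwarz inequality, the entire functions $g_N(v)g_N^*(u)\kappa_{N+K}(v,u)$ are locally uniformly bounded. By (A3) they converge on $u=\bar v$. Montel's theorem then shows that they converge locally uniformly to

$$\kappa_\infty(v,u)=e^{vu}\qquad\text{or}\qquad\kappa_\infty(v,u)=\frac{e^{-(v^2+u^2)/2}}{\sqrt{2\pi}}\int_0^\infty e^{-s^2/2-(v+u)s}\,ds, \tag{5.6}$$

respectively. The ratio in (3.2) is a determinant of divided differences of the kernel. Thus

$$\mathcal H_N(V,U):=\nu_N(V,U)\,\mathcal Z_N(V,U,0,0)$$

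converges locally uniformly, to a limit determined by $\kappa_\infty$.

Let $e_0,\dots,e_{N-1}$ be an orthonormal basis of the polynomials of degree less than $N$ for $\|\cdot\|_V$. Put $\kappa_N^V(v,u)=\sum_ie_i(v)e_i^*(u)$ and $\rho_N^V=|p_V|^2w_N\kappa_N^V(z,\bar z)$. The functions $p_Ve_i$ are orthonormal for $w_N$ and have degree less than $N+K$. Therefore

$$0\le\rho_N^V\le\rho_N,\qquad\int(\rho_N-\rho_N^V)\,d^2z=K. \tag{5.7}$$

For any function $\sigma$ of polynomial growth, Andréief's identity gives

$$\frac{\big\langle\prod_i\big(|p_V(z_i)|^2+\sigma(z_i)\big)\big\rangle_N}{\big\langle\prod_i|p_V(z_i)|^2\big\rangle_N}=\det_{0\le i,j<N}\Big[\delta_{ij}+\int \sigma\,e_i\bar e_j\,w_N\,d^2z\Big]. \tag{5.8}$$

We give $\mathcal F_n$ the Fock norm, in which the monomials $\prod M_{ab}^{n_{ab}}$ are orthogonal with squared norms $\prod n_{ab}!$. A monomial with $j$ factors $M$ to the left of $j$ derivatives then has operator norm at most $n^j$. Set

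$$\mathbf S_{N,n}=\nu_N(V,U)\,\Sigma_N^{-2n}\,\mathbf T_{N,n}.$$

**Lemma 6.** *For all $n\ge0$ we have $\|\mathbf S_{N,n}\|\le c^{\,n+1}$.*

**Proof.** Since $\mathbf S_{N,0}=\mathcal H_N$, we may assume $n\ge1$. Write $T=\sum_{j=0}^KT_j$, where $T_j$ contains $j$ derivatives. From (3.3), $T_j$ has degree at most $K-j$ in each of $z$ and $\bar z$. Moreover $T_0=p_V\overline{p_{U^\dagger}}$, and the coefficient of $|z|^{2K-2}$ in $T_1$ is $t\operatorname{tr}M\partial_M$, which equals $tn$ on $\mathcal F_n$.

Let $d_n=(b+1)\sqrt n$. On $\mathcal F_n$ it follows that

$$\|T(z)\|\le\begin{cases}c\,n^K,&|z|\le d_n,\\[2pt] |p_V\,p_{U^\dagger}|\,(1+\varepsilon(z)),&|z|>d_n,\end{cases}\qquad\varepsilon(z)=\frac{tn}{1+|z|^2}+\frac{cn}{|z|^3}+\frac{cn^2}{|z|^4}.$$

Put

$$\sigma_V=\varepsilon\,|p_V|^2\,1_{|z|>d_n}+c\,n^K\,1_{|z|\le d_n}.$$

Then $\|T\|^2\le(|p_V|^2+\sigma_V)(|p_{U^\dagger}|^2+\sigma_{U^\dagger})$. Also $|\nu_N(V,U)|^2=\nu_N(V,V^\dagger)\nu_N(U^\dagger,U)$, and $\mathcal H_N$ is bounded. By the Cauchy–Schwarz inequality, it suffices to show that (5.8) with $\sigma=\sigma_V$ is at most $e^{tn\Lambda_N+cn}$.

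Regard $f\mapsto\int\sigma_V|f|^2w_N$ as a quadratic form relative to $\|\cdot\|_V$. It is bounded by the sum of the following nonnegative forms:

$$\mathsf A_{\rm out}=\int_{|z|>d_n}\varepsilon|p_Vf|^2w_N,\qquad \mathsf A_\infty=cn^K\!\int_{|z|\ge r_N/2}|f|^2w_N,\qquad \mathsf A_a=cn^K\!\int_{|z-a|\le1}|f|^2w_N .$$

Here $a$ runs over the points of $\mathbb Z+i\mathbb Z$ with $|a|\le\min(d_n+1,r_N)$. For nonnegative forms, $\det(1+\mathsf A+\mathsf A')\le\det(1+\mathsf A)\det(1+\mathsf A')$, so we may treat them separately. We also use $\log(1+y)\le y^\delta/\delta$ for $0<\delta\le1$.

First, (5.5) and (5.7) give

$$\log\det(1+\mathsf A_{\rm out})\le\int_{|z|>d_n}\varepsilon\rho_N^V\le tn\Lambda_N+\frac{cn}{d_n}+\frac{cn^2}{d_n^2}\le tn\Lambda_N+cn .$$

Second, $|p_V|^2\ge N^K/c$ on $|z|\ge r_N/2$. So each of the $N$ eigenvalues of $\mathsf A_\infty$ is at most $c(n/N)^K$. Taking $\delta=1/K$ gives $\log\det(1+\mathsf A_\infty)\le cn$.

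Third, vanishing to order $j$ at $a$ imposes at most $j$ linear conditions. By Lemma 5 and the min-max principle, the $(j+1)$-th largest eigenvalue of $\mathsf A_a$ is at most $c\,4^{-j}n^K(1+|a|)^{-2K}$. Taking $\delta=1/(2K)$ and summing over $j$, we find

$$\sum_a\log\det(1+\mathsf A_a)\le c\sum_{|a|\le d_n+1}\frac{\sqrt n}{1+|a|}\le cn .$$

The three bounds together prove the lemma. ∎

### 5.3 Convergence

For complex numbers $x=(x_{ij})_{0\le i,j<K}$, put $\sigma_x(z)=\sum x_{ij}z^i\bar z^j$ and $x_*=x_{K-1,K-1}$. Let $G_N(x)$ be $e^{-x_*\Lambda_N}$ times the ratio (5.8) with $\sigma=\sigma_x$.

**Lemma 7.** *If $V$ has distinct eigenvalues, then $G_N$ converges locally uniformly in $x$. The limit depends only on $V$ and $\kappa_\infty$.*

**Proof.** Let $x$ range over a compact set. The polynomials $p_Ve_i$ span the polynomials of degree less than $N+K$ that vanish at $v_1,\dots,v_K$. Hence, with $\kappa=\kappa_{N+K}$ and $\mathsf G_{ab}=\kappa(v_a,\bar v_b)$,

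$$p_V(z)p_V^*(u)\,\kappa_N^V(z,u)=\kappa(z,u)-\sum_{a,b}\kappa(z,\bar v_a)\,(\mathsf G^{-1})_{ab}\,\kappa(v_b,u).$$

For both kernels (5.6), the matrix $[\kappa_\infty(v_a,\bar v_b)]$ is a Gram matrix of linearly independent exponentials, so it is invertible. It follows that $g_N(z)g_N^*(u)\kappa_N^V(z,u)$ converges locally uniformly, first away from the zeros of $p_V(z)p_V^*(u)$ and then everywhere by Cauchy's formula. The limit is determined by $V$ and $\kappa_\infty$.

Let $\mathcal K_N$ be the finite rank operator on $L^2(\mathbb C)$ with kernel

$$\mathcal K_N(z,y)=\vartheta(z)\,\kappa_N^V(z,\bar y)\,\overline{\vartheta(y)},\qquad\vartheta=(1+|z|)^{K-1}\sqrt{w_N}\ \frac{g_N}{|g_N|}.$$

By (A2) this kernel converges locally uniformly. The function $\mu_x=\sigma_x/(1+|z|)^{2K-2}$ is bounded, and (5.8) equals $\det(1+\mu_x\mathcal K_N)$. In terms of the regularized determinant,

$$G_N(x)={\det}_2(1+\mu_x\mathcal K_N)\ \exp\big[\operatorname{tr}\mu_x\mathcal K_N-x_*\Lambda_N\big]. \tag{5.9}$$

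The function $\det_2$ is Lipschitz on bounded sets for the Hilbert–Schmidt norm [23, Theorem 9.2]. For the first factor it is therefore enough to bound the tails of $\mathcal K_N$ uniformly in $N$.

Put $\tilde{\mathcal K}(z,y)=(1+|z|)\mathcal K_N(z,y)(1+|y|)$. Use Lemma 5 on $|z|\le b+1$, and the inequality $(1+|z|)^K\le c|p_V|$ elsewhere. This gives $\int(1+|z|)^{2K}|f|^2w_N\le c\|f\|_V^2$. With $f=\kappa_N^V(\cdot,\bar z)$ we obtain

$$\int|\tilde{\mathcal K}(z,y)|^2d^2y\le c\,\tilde{\mathcal K}(z,z).$$

In the same way, $\tilde{\mathcal K}(z,z)\le c$ for $|z|\le b+1$, and $\tilde{\mathcal K}(z,z)\le c\rho_N(z)$ elsewhere. Let

$$I(r)=\iint_{|z|>r}(1+|z|)^{-4}\,|\tilde{\mathcal K}(z,y)|^2\,d^2z\,d^2y .$$

By (5.5), $I(0)\le c$, and $I(r)\le c/r^2$ for $r\ge b+1$. The Cauchy–Schwarz inequality and the symmetry of $|\tilde{\mathcal K}|$ yield

$$\iint_{|z|>r}|\mathcal K_N(z,y)|^2\,d^2z\,d^2y\le\sqrt{I(r)I(0)}\le c/r .$$

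The same bound holds for $|y|>r$. Hence $\mathcal K_N$ converges in the Hilbert–Schmidt norm.

The exponent in (5.9) is the integral of

$$\sigma_x\,w_N\,\kappa_N^V(z,\bar z)-\frac{x_*\rho_N}{1+|z|^2}=\Big(\frac{\sigma_x}{|p_V|^2}-\frac{x_*}{1+|z|^2}\Big)\rho_N^V-x_*\frac{\rho_N-\rho_N^V}{1+|z|^2}.$$

The left side converges locally uniformly, to a limit determined by $x$, $V$ and $\kappa_\infty$. The bracket on the right is $O(|z|^{-3})$ at infinity. By (5.5) and (5.7), the region $|z|>r\geq b+1$ contributes at most $c/r$ in absolute value. So the exponent converges as well. ∎

**Proof of Theorem 4: existence and universality.** By (3.4), the function under the limit in (5.2) equals

$$e^{-\operatorname{tr}MM'/(t\Sigma_N^2)}\sum_{n\geq0}\frac{\mathbf S_{N,n}(\operatorname{tr}MM')^n}{t^n\,n!}. \tag{5.10}$$

Let $|M|$ denote the Frobenius norm. The Fock norm of $(\operatorname{tr}MM')^n$ is $\sqrt{n!}\,|M'|^n$, and evaluation at $M$ has norm $|M|^n/\sqrt{n!}$ on $\mathcal F_n$. By Lemma 6, the $n$-th term of the sum is at most

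$$c^{\,n+1}\,\frac{|M|^n|M'|^n}{t^n\,n!}. \tag{5.11}$$

Thus the entire functions (5.10) are locally uniformly bounded, and limits may be taken term by term. By (A3) and Fatou's lemma $\Sigma_N\to\infty$, so the prefactor tends to $1$.

Suppose first that $U=V^\dagger$ and that $V$ has distinct eigenvalues. On $\mathcal F_n$ we then have

$$T(z)=|p_V(z)|^2+\sum_{0\le i,j<K}X_{ij}\,z^i\bar z^j,\qquad X_{K-1,K-1}=tn.$$

The matrices $X_{ij}$ do not depend on $N$. They commute, by Corollary 3 and the linear independence of the functions $z^i\bar z^j$. We may therefore substitute them into the entire function $G_N$, which gives

$$\mathbf S_{N,n}=\mathcal H_N(V,V^\dagger)\ G_N(X). \tag{5.12}$$

By Cauchy's estimates, substitution of fixed commuting matrices is continuous for locally uniform convergence. So Lemma 7 shows that (5.12) converges, and then so does (5.10). The limit depends on the ensemble only through $t$ and $\kappa_\infty$.

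An entire function of $(V,U,M,M')$ is determined by its values on $U=V^\dagger$, and matrices with distinct eigenvalues are dense. Montel's theorem now gives locally uniform convergence everywhere, and the limit has the same dependence. ∎

### 5.4 Evaluation of the limits

It remains to prove (5.3) and (5.4). By universality we may use the Ginibre ensemble, for which $h_j=j!$. Let $\gamma$ be a Gamma variable of shape $N+K$. Since the convergence in (5.2) is locally uniform, $\Sigma_N$ may be replaced by any asymptotically equivalent sequence.

*The bulk.* Take $w_N=e^{-|z|^2}/\pi$ and $g_N=1$. Then $\rho_N=\mathbb P(\gamma>|z|^2)/\pi$, and

$$\Lambda_N=\mathbb E\log(1+\gamma)=\log N+o(1).$$

We use $\Sigma_N=\sqrt N$. In (4.3), factor out the matrix $\left(\begin{smallmatrix}0&Y\\-Y^\dagger&0\end{smallmatrix}\right)$, whose determinant is $|\det Y|^2$. The Gaussian average of $|\det Y|^{2N}$ is $\prod_{j<K}(N+j)!/j!$. With $G=\sqrt N\,Y^{-1}$, the function in (5.2) becomes

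$$\frac{\mathbb E'\det(1+X)^N}{\prod_{j<K}j!},\qquad X=\begin{pmatrix}G^\dagger M'/N&-G^\dagger U/\sqrt N\\ GV/\sqrt N&GM/N\end{pmatrix},$$

where $\mathbb E'$ refers to the density proportional to $|\det Y|^{2N}e^{-\operatorname{tr}YY^\dagger}$.

Under this law $Y=W(Y^\dagger Y)^{1/2}$, with $W$ Haar and $Y^\dagger Y$ an independent complex Wishart matrix with $N+K$ degrees of freedom. Thus $G\to W^\dagger$ in law. The diagonal entries of $(Y^\dagger Y)^{-1}$ are inverse Gamma variables of shape $N+1$, so all moments of $G$ converge too.

As a power series in $V,U,M,M'$,

$$N\log\det(1+X)=\operatorname{tr}\big[G^\dagger M'+GM+G^\dagger UGV\big]+\text{remainder}.$$

Each Taylor coefficient of the remainder is a polynomial in $G,G^\dagger$ with coefficients $O(N^{-1/2})$. Hence every Taylor coefficient of the limit (5.2) agrees with that of (5.3).

*The edge.* Take $w_N=e^{-|z+\sqrt N|^2}/\pi$ and $g_N=e^{-N/2-\sqrt Nz}$. Then $\rho_N=\mathbb P(\gamma>|z+\sqrt N|^2)/\pi$, and (A3) follows from the central limit theorem. Integration in polar coordinates about $-\sqrt N$ gives

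$$\Lambda_N=\mathbb E\int_0^\gamma\frac{ds}{\sqrt{(s+1-N)^2+4N}}=\tfrac12\log N+\mathbb E\operatorname{arsinh}\frac{\gamma+1-N}{2\sqrt N}.$$

The argument of the odd function $\operatorname{arsinh}$ has bounded second moment and a centered Gaussian limit. So the last term tends to zero, and we use $\Sigma_N=N^{1/4}$.

In (4.3), shift $V$ and $U$ by $\sqrt N$ and replace $Y$ by $N^{1/4}Y$. By Stirling's formula, the function in (5.2) is

$$\frac{1+o(1)}{(2\pi)^{K/2}\pi^{K^2}}\int dY\ e^{-\sqrt N\operatorname{tr}(YY^\dagger+V+U)}\det(1+X_0+X_1)^N,$$

where

$$X_0=N^{-1/4}\begin{pmatrix}0&Y\\-Y^\dagger&0\end{pmatrix},\qquad X_1=\begin{pmatrix}N^{-1/2}V&N^{-3/4}M\\-N^{-3/4}M'&N^{-1/2}U\end{pmatrix}.$$

Since $X_0$ is antihermitian, $E=(1+X_0)^{-1}X_1$ is $O(N^{-1/2})$ uniformly in $Y$. Therefore

$$\det(1+X_0+X_1)^N=\det(1+YY^\dagger/\sqrt N)^N\exp\big[N\operatorname{tr}E-\tfrac N2\operatorname{tr}E^2+O(N^{-1/2})\big].$$

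The term $N\operatorname{tr}E^2$ is uniformly bounded and tends to $\operatorname{tr}(V^2+U^2)$ for fixed $Y$. With $D=(1+YY^\dagger/\sqrt N)^{-1}$ and $D'=(1+Y^\dagger Y/\sqrt N)^{-1}$, we have $(1+X_0)^{-1}=\mathrm{diag}(D,D')(1-X_0)$. Hence

$$N\operatorname{tr}E-\sqrt N\operatorname{tr}(V+U)=\operatorname{tr}D(YM'-YY^\dagger V)+\operatorname{tr}D'(Y^\dagger M-Y^\dagger YU).$$

The integrand thus converges pointwise to the one in (5.4), including the factor $e^{-\frac12\operatorname{tr}(V^2+U^2)}$.

Let $s_a$ be the eigenvalues of $YY^\dagger$. Using $y-\log(1+y)\ge y^2/(2+2y)$, we bound the modulus of the integrand by

$$c\prod_{a}\exp\Big[c\sqrt{s_a}+\frac{cs_a-s_a^2/2}{1+s_a/\sqrt N}\Big]\le c\,e^{-\operatorname{tr}YY^\dagger/8}.$$

Dominated convergence proves (5.4) and completes the proof of Theorem 4. ∎

Finally we exhibit the dependence on $t$. Take $K=1$, $v=u=0$ and $w_N=e^{-|z|^2}/\pi$, with any $t>0$. The last average in (4.1) is $\prod_{j=1}^N(j+tn)\sim N!\,N^{tn}/\Gamma(1+tn)$, and $\Sigma_N^2\sim N^t$. By (5.11) we may sum the limits:

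$$\mathcal Z_\infty^{\rm bulk}(0,0,m,m')=\sum_{n\ge0}\frac{(mm'/t)^n}{n!\,\Gamma(1+tn)} . \tag{5.13}$$

This is Wright's generalized Bessel function. At $t=1$ it equals $I_0(2\sqrt{mm'})$, in agreement with (5.3).

## 6. Conclusions

When the triangular part of the Schur form is Gaussian, the average computed by Akemann and Vernizzi is the first term of an exact expansion in mass terms that couple $J$ to $J^\dagger$. The underlying formula covers the determinant of every noncommutative polynomial, for any eigenvalue weight with finite moments. It also covers ratios whose denominator has a constant positive definite hermitian part.

For products with $K=L$, local regularity of the weight and convergence of the density suffice to determine the microscopic limit with masses. In the bulk and at the edge, the limit depends only on the parameter $t$, once the masses are measured on the scale $\Sigma_N^{-1}$. For $t=1$ it is given by the matrix integrals (5.3) and (5.4). The large-$N$ limits for $K\ne L$ and for the ratios of Theorem 2 are not treated here.

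## References

1. G. Akemann and G. Vernizzi, *Characteristic polynomials of complex random matrix models*, Nucl. Phys. B 660 (2003) 532, hep-th/0212051.
2. G. Akemann and A. Pottier, *Ratios of characteristic polynomials in complex matrix models*, math-ph/0404068.
3. M. C. Bergère, *Biorthogonal polynomials for potentials of two variables and external sources at the denominator*, hep-th/0404126; *Correlation functions of complex matrix models*, hep-th/0511019.
4. G. Akemann, G. Angermann, M. Kieburg and A. Padellaro, *Derivative relations for determinants, Pfaffians and characteristic polynomials in random matrix theory*, arXiv:2603.29510.
5. A. Serebryakov and N. Simm, *Schur function expansion in non-Hermitian ensembles and averages of characteristic polynomials*, arXiv:2310.20686.
6. P. Bourgade, G. Dubach, L. Hartung and A. Keles, arXiv:2512.09123.
7. I. Afanasiev, *On the correlation functions of the characteristic polynomials of non-Hermitian random matrices with independent entries*, arXiv:1902.09390.
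8. Y. Ameur, H. Hedenmalm and N. Makarov, *Fluctuations of eigenvalues of random normal matrices*, Duke Math. J. 159 (2011) 31, arXiv:0807.0375.
9. H. Hedenmalm and A. Wennman, *Planar orthogonal polynomials and boundary universality in the random normal matrix model*, Acta Math. 227 (2021) 309, arXiv:1710.06493.
10. J. T. Chalker and B. Mehlig, Phys. Rev. Lett. 81 (1998) 3367.
11. Z. Chen, Z. Xiao and S. Ryu, *Universal eigenvector statistics of non-Hermitian random matrices*, arXiv:2609.22079.
12. S. M. Nishigaki and A. Kamenev, J. Phys. A 35 (2002) 4571.
13. G. Akemann, Y. V. Fyodorov and G. Vernizzi, Nucl. Phys. B 694 (2004) 59.
14. D.-Z. Liu and L. Zhang, *Phase transition of eigenvalues in deformed Ginibre ensembles*, arXiv:2204.13171.
15. K. Splittorff and J. J. M. Verbaarschot, Nucl. Phys. B 683 (2004) 467.
16. M. Kieburg, *Quantum chaotic systems: a random-matrix approach*, arXiv:2604.12141.
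17. Y. V. Fyodorov and B. A. Khoruzhenko, *On absolute moments of characteristic polynomials of a certain class of complex random matrices*, math-ph/0602032.
18. B. Eynard and A. Prats Ferrer, *2-matrix versus complex matrix model, integrals over the unitary group as triangular integrals*, hep-th/0502041.
19. M. Bergère and B. Eynard, *Mixed correlation function and spectral curve for the 2-matrix model*, math-ph/0605010.
20. E. Mukhin, V. Tarasov and A. Varchenko, *A generalization of the Capelli identity*, math/0610799.
21. D. V. Talalaev, *The quantum Gaudin system*, Funct. Anal. Appl. 40 (2006) 73.
22. R. Howe and T. Umeda, Math. Ann. 290 (1991) 565; A. Okounkov and G. Olshanski, *Shifted Schur functions*, St. Petersburg Math. J. 9 (1998) 239.
23. B. Simon, *Trace Ideals and Their Applications*, 2nd ed., American Mathematical Society, 2005.
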